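# The Outlier Profile of Trees Has Quasi-Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daneshgar, Javadi and Shariat Razavi define the outliers of a data set by multiplying a vertex potential by a parameter $\alpha$ and recording the vertices that drop out of all optimal $k$-subpartitions. On a tree, the optimum for a single $\alpha$ is easy to find. In this paper we ask what it costs to follow the optimum over all $\alpha$, and we show that the answer for trees on $n$ vertices is $n^{\Theta(\log k)}$. We compute the outlier profile exactly in time $n^{O(\log k)}$, up to a polynomial factor, when the clusters are connected or the weights are generic. We also construct trees in which a vertex becomes an outlier and returns to the clusters $n^{\Omega(\log k)}$ times. Under the Exponential Time Hypothesis, the exponent $\log k$ is optimal even for deciding whether one given vertex belongs to the outlier set. If both disconnected clusters and ties are allowed, this problem is coNP-hard.

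## I. Introduction

### A. A brief survey of the results

The clustering method of [1] represents a data set by a weighted tree. It looks for $k$ disjoint vertex sets that minimize the largest of the ratios
$$\frac{\varphi(\partial A)+\alpha\,p(A)}{\omega(A)}.$$
Here $\varphi$ measures similarity, $\omega$ measures size, and the potential $p$ measures isolation. The sets need not cover the tree. A vertex is an *outlier* at precision $\alpha$ if no optimal solution uses it, either at $\alpha$ or at any larger value. The dependence of the uncovered vertices on $\alpha$ is the *outlier profile*.

This definition ranges over a continuum of optimization problems. In [1] the whole profile is regarded as hard to extract, and it is approximated by a bisection heuristic. We study the following question.

> *How complicated can the outlier profile of a tree be, and how hard is it to tell whether a vertex is an outlier?*

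Since the problem for each single $\alpha$ is solved by a greedy procedure on a tree, one might expect polynomial answers. Both answers turn out to be quasi-polynomial.

**Theoretical aspects**: Let $s$ be the length of the input.

1. On every tree, the optimal value has $n^{O(\log k)}$ breakpoints as a function of $\alpha$. If clusters are required to be connected, or if the weights are generic, all outlier sets can be computed in time $n^{O(\log k)}s^{O(1)}$ (Theorem 8).
2. For all $2\le k\le n/8$, there are generic trees with $n^{\Omega(\log k)}$ breakpoints. In these trees one vertex alternates equally often between lying in every optimal solution and lying in none. For fixed $k$ the count is $\Omega(n^{\lfloor\log_2k\rfloor})$ (Theorem 11).
3. Under the Exponential Time Hypothesis (ETH), testing one vertex cannot be done in time $g(k)s^{o(\log k)}$ or $s^{o(\log s)}$ (Theorem 12). So, under ETH, the test for connected clusters is not in P, and it is neither NP-hard nor coNP-hard.
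4. With neither connectivity nor genericity, the test is coNP-hard (Proposition 13).

The lower bounds rest on the fact that a path can round a number to one of $L$ values at the price of a single cluster. A tree with $2^d$ clusters can therefore read $d$ digits of $\alpha$ in base $L$. The upper bound is a converse: doubling the number of clusters multiplies the number of possible behaviours by at most a polynomial.

**Practical aspects**: The heuristic of [1] is designed for a number of uncovered vertices that grows with $\alpha$. Theorem 11 shows that this number can swing between less than 10% and more than 90% of the tree $n^{\Omega(\log k)}$ times, whichever optimal solutions are chosen.

Two limitations should be noted. We do not determine the constant in the exponent, and our upper bound for it is large. Also, the weights in our examples are chosen freely and are not derived from a point set. They are necessarily large: integer weights of total absolute value $W$ give only $O(W^3)$ different ratio functions, and hence $W^{O(1)}$ breakpoints.

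### B. Background and related contributions

The greedy algorithm for isoperimetric numbers of trees is due to Daneshgar and Javadi [2], and it is used with potentials in [1]. Javadi and Ashkboos [3] gave a polynomial algorithm for connected clusters which bounds the number of uncovered vertices and can force given vertices to be covered. The mean version is treated in [4], and Meng and Zhang [5] proved a max-min formula for forests. These works concern fixed weights. To our knowledge, the dependence on $\alpha$ has not been analysed, and no exact algorithm or lower bound for the outlier set has been given.

Several parametric problems on trees are known to have polynomial complexity. The best rooted subtree changes $O(n)$ times [6]. Additive problems with one parameter have polynomially many breakpoints on graphs of bounded treewidth [7], [8]. The cost functions in a recent algorithm for min-max connected multiway cuts of trees have linearly many discontinuities [9]. Our problem behaves more like parametric shortest paths, for which Gusfield [10] and Carstensen [11] proved the bound $n^{\Theta(\log n)}$; see [12] for planar graphs. Our doubling argument and our recursion on digits are in the spirit of their proofs, although the constructions are different.

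Proposition 5 below is an auxiliary bound for two parameters, of a kind asked about by Eppstein [8]. Its proof reduces an overlay of several subdivisions to overlays of pairs, an idea used for Minkowski sums by Weibel [13]. Problems whose complexity is governed by $\log^2 n$ nondeterministic bits were studied by Papadimitriou and Yannakakis [14]. Sharma [15] proves NP-hardness results for tuning a scalar parameter in linkage clustering.

## II. The model and the marking algorithm

Let $T=(V,E,\omega,\varphi,p)$ be a tree on $n$ vertices, with positive rational vertex weights $\omega$, positive rational edge weights $\varphi$, and a rational potential $p$. Fix $2\le k\le n$. Logarithms are in base 2. Weights are extended to sets by summation, and $\partial A$ is the set of edges with exactly one end in $A$.

A *$k$-subpartition* is a family of $k$ disjoint nonempty subsets of $V$, called *parts*. The vertices outside the parts form its *residue*. For $\alpha\ge0$ put
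$$\rho_\alpha(A):=\frac{\varphi(\partial A)+\alpha p(A)}{\omega(A)},\qquad 
\iota_k(\alpha):=\min_{\{A_1,\dots,A_k\}}\ \max_i\rho_\alpha(A_i),$$
where the minimum is over $k$-subpartitions. This number is written $\mathrm{MISO}_{k,\alpha}(T)$ in [1]. A subpartition attaining it is a *minimizer* at $\alpha$.

**Definition 1.** Let $R_k(\alpha)$ be the set of vertices lying in the residue of every minimizer at $\alpha$. The *outlier set* of [1] is
$$O_{k,\alpha}:=\bigcap_{\beta\ge\alpha}R_k(\beta).$$
Define $R^q_k(\alpha)$ and $O^q_{k,\alpha}$ in the same way, using only those minimizers in which each part has at most $q$ connected components. Thus $q=1$ means connected clusters, and $q=n$ gives the original notion.

It is convenient to clear denominators. A *loaded forest* is a rooted forest with positive edge weights $\varphi$ and a real *load* $a_v$ at each vertex. Put
$$f(A):=\varphi(\partial A)+\sum_{v\in A}a_v,$$
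and call a nonempty set $A$ *good* if $f(A)\le0$. Since $f(A)$ is the sum of $f$ over the components of $A$, every good set has a good component.

For a point $\theta=(\alpha,N)$, give $T$ the loads $\alpha p(v)-N\omega(v)$, and write $f_\theta$ for the resulting function. Then $A$ is good exactly when $\rho_\alpha(A)\le N$. The minimizers at $\alpha$ are the families of $k$ disjoint sets that are good at $(\alpha,\iota_k(\alpha))$. In particular, a minimizer with connected parts always exists.

**Definition 2.** The tree $T$ is *generic* if there is no $\alpha$ at which three pairwise disjoint nonempty sets have the same value of $\rho_\alpha$.

Such a tie forces the determinant with rows $(\varphi(\partial A_i),p(A_i),\omega(A_i))$, $i=1,2,3$, to vanish. This determinant is a nonzero polynomial in the weights. Hence the nongeneric weights lie on finitely many hypersurfaces.

**Proposition 3.** *If $T$ is generic, then $R_k(\alpha)=R^3_k(\alpha)$ for every $\alpha$.*

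*Proof.* Let $\{A_1,\dots,A_k\}$ be a minimizer with $v\in A_1$, and let $\theta=(\alpha,\iota_k(\alpha))$. Replace each of $A_2,\dots,A_k$ by a good component. Delete from $A_1$ every component that avoids $v$ and has $f_\theta\ge0$. The result is still a minimizer covering $v$.

Suppose that $A_1$ retains three components besides that of $v$. They have $f_\theta<0$. By genericity, at most two of $A_2,\dots,A_k$ have $f_\theta=0$. So there are $k$ disjoint sets with $f_\theta<0$, contrary to the definition of $\iota_k(\alpha)$. ∎

In a loaded forest $S$, let $S_u$ be the subtree formed by $u$ and its descendants. Let $\varphi_u$ be the weight of the edge from $u$ to its parent, with $\varphi_u=0$ at a root. The *top* of a connected set is its vertex nearest to the root. Write $\nu(S_u)$ for the largest number of disjoint good subsets of $S_u$, with boundaries taken in $S$, and define $\nu(S)$ likewise. Put
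$$b_u:=2\varphi_u-f(\{u\}).$$
The following is the procedure of [1], [2], written in variables that suit our purpose.

> **Algorithm 1** (Marking a loaded forest).
> Visit every vertex $u$ after its children, and do the following.
> 1. Set $x_u\leftarrow b_u+\sum_w h_w$, where $w$ ranges over the children of $u$.
> 2. If $x_u\ge2\varphi_u$, mark $u$ and set $h_u\leftarrow0$.
> 3. Otherwise set $h_u\leftarrow\max(0,x_u)$.

Let $Z$ be the set of marked vertices. A *witness* for $u$ is a good connected set with top $u$ that avoids $Z\setminus\{u\}$. The next statement is the classical greedy argument for packing subtrees [16], and we include its proof for completeness.

**Proposition 4.** *A vertex is marked if and only if it has a witness. Witnesses for different vertices are disjoint, and $\nu(S_u)=|Z\cap S_u|$ for every $u$.*

*Proof.* Consider the connected sets with top $u$ that avoid $Z\setminus\{u\}$. Such a set consists of $u$ and, for some of the unmarked children $w$, a set $A_w$ of the same kind with top $w$. Its value is
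$$f(\{u\})+\sum_w\big(f(A_w)-2\varphi_w\big).$$
By induction, the least such value is $2\varphi_u-x_u$. This proves the first claim.

If two connected sets with different tops meet, one contains the top of the other. So witnesses for different vertices are disjoint, and $\nu(S_u)\ge|Z\cap S_u|$. Conversely, every good connected set meets $Z$, since otherwise it would be a witness for an unmarked vertex. Hence every good set meets $Z$. ∎

## III. Computing the outlier profile

Multiply all weights and potentials by a common factor to make them integers, and let $W$ be the sum of their absolute values. Two different functions $\alpha\mapsto\rho_\alpha(A)$ can agree only when $|\alpha|\le W^2$. Put $\alpha^*:=W^2+1$. On $[\alpha^*,\infty)$, the minimizers therefore do not change, and $\iota_k$ is affine.

It remains to work in the rectangle
$$\Omega:=[0,\alpha^*]\times[-N^*,N^*],\qquad N^*:=W(1+\alpha^*)+1.$$
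Note that $|\iota_k|<N^*$ on $[0,\alpha^*]$. A finite set of lines, together with the sides of $\Omega$, divides $\Omega$ into points, open segments and open polygons. We call all of these *faces*. For $m$ lines there are $O(m^2)$ faces, and they can be listed in polynomial time, with a rational point in each.

### A. Optimizing a single cluster

A *formula* is a binary tree whose leaves are affine functions of $\theta$ and whose internal nodes are the operations $+$ and $\min$.

**Proposition 5.** *The function computed on $\Omega$ by a formula of depth $\delta$ has at most $8\cdot96^\delta$ affine pieces.*

*Proof.* We assign to each formula $F$ a polygonal complex $\mathcal C(F)$ subdividing $\Omega$, such that $F$ is affine on every closed cell. For a leaf, take the rectangle itself. If $F$ has inputs $F'$ and $F''$, overlay $\mathcal C(F')$ and $\mathcal C(F'')$, and then cut every cell according to the sign of $F'-F''$.

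Let $w_\delta$ be the largest number of vertices in an overlay of *two* complexes $\mathcal C(F)$ and $\mathcal C(G)$, where $F$ and $G$ have depth at most $\delta$. Clearly $w_0=4$.

For $\delta\ge1$, first overlay the four complexes of $F',F'',G',G''$. Here a leaf $F$ may be written as $\min(F,F)$. A point is a vertex of this overlay when the direction spaces of the four relatively open cells containing it have zero intersection. These are subspaces of $\mathbb R^2$, so two of them already have zero intersection. The overlay thus has at most $\binom42w_{\delta-1}$ vertices.

Now cut by the signs of $F'-F''$ and $G'-G''$. Each cut creates at most one vertex on each edge, and none elsewhere. A simple plane graph has fewer than three times as many edges as vertices, so each cut multiplies the number of vertices by at most 4. Hence $w_\delta\le96\,w_{\delta-1}$. By Euler's formula, $\mathcal C(F)$ has at most $2w_\delta$ polygons. ∎

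A *crown* of a rooted forest is a set that contains all roots and contains the parent of each of its other vertices. Given nonnegative integers $c(w)$, the *credit* of a crown $A$ is the sum of $c(w)$ over all $w\notin A$ whose parent is in $A$.

**Proposition 6.** *Consider a loaded forest on at most $n$ vertices with loads affine in $\theta$. Given $c$ and an integer $j\ge0$, one can compute a list of $n^{O(\log(j+2))}$ crowns of credit at least $j$ with the following property. For every $\theta\in\Omega$, the list contains a minimizer of $f$ among all crowns of credit at least $j$, if such crowns exist. The time needed is $n^{O(\log(j+2))}s^{O(1)}$.*

*Proof.* We treat a slightly more general problem. Each vertex receives a label 0 or 1. Each vertex and each edge contributes an affine cost and a nonnegative integer credit, both depending on its labels, and some labels or pairs of labels are forbidden. We minimize the total cost subject to a total credit of at least $j$. Crowns are a special case.

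A forest on $m$ vertices has a vertex whose removal leaves two mutually nonadjacent forests, each on at most $2m/3$ vertices. Choose the label of this vertex, and absorb the contributions of its edges into its neighbours. Then choose how the credit still required is divided between the two forests. The optimum is a minimum, over at most $2(j+1)$ choices, of an affine function plus the optima of two problems of the same kind. Infeasible choices are omitted. Recursion gives a formula of depth $O(\log n\cdot\log(j+2))$.

Evaluate this formula from the leaves upwards, keeping a list of partial labellings at each node. At a minimum, take the union of the two lists. At a sum, take all pairs. Then keep just one labelling for each cost function that is minimal on an open subset of $\Omega$, which can be tested by linear programming. By continuity, this pruning does not change the minimum anywhere on $\Omega$. By Proposition 5, all lists have the stated size. ∎

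### B. Following the marks

Let $S$ be a rooted forest obtained from $T$ by deleting edges. Add the weight of each deleted edge to the loads of both its ends, and write $f^S_\theta$ for the resulting function. Then
$$f^S_\theta(A)\ge f_\theta(A),\quad\text{with equality if no deleted edge has both ends in }A.\tag{1}$$
Let $c_\theta(u):=\min\{k,\nu(S_u)\}$, computed with these loads.

**Proposition 7.** *In time $n^{O(\log k)}s^{O(1)}$ one can compute $n^{O(\log k)}$ lines such that $c_\theta$ is constant on each face. If $S=T$, one also obtains, for each face on which $\nu(S)\ge k$, a family of $k$ disjoint connected sets that are good throughout that face.*

*Proof.* For $Y\subseteq V$, let $U(u,Y)$ be the component of $u$ in $S_u-(Y\setminus\{u\})$. The *test* $(u,Y)$ asks whether $U(u,Y)$ contains a good connected set with top $u$. By Proposition 4, $u$ is marked exactly when the test $(u,Z)$ succeeds.

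Apply Proposition 6 with $j=0$ to the tree $U(u,Y)$, after adding the weights of the edges leaving it to the loads. This gives a list of $n^{O(1)}$ sets $A$ such that the test succeeds exactly when one of them is good. We call the lines $f^S_\theta(A)=0$ the *lines of the test*.

For $j\ge0$ define
$$V_j:=\{u:|Z\cap S_u|<2^j\},\qquad Z_j:=Z\cap V_j,\qquad\sigma_j(\theta):=(V_j,Z_j).$$
Each $V_j$ is closed under taking descendants. The tests $(u,\emptyset)$ determine $\sigma_0$, because $Z_0=\emptyset$, and $u\in V_0$ exactly when $(w,\emptyset)$ fails for all $w\in S_u$.

*Claim. The value of $\sigma_j$ and the outcomes of the $n^2$ tests $(u,Z_j\cup\{y\})$, for $u,y\in V$, determine $\sigma_{j+1}$.*

To see this, process the vertices $u\notin V_j$ from the leaves upwards. If $u$ has a child outside $V_{j+1}$, or two children outside $V_j$, then $u\notin V_{j+1}$.

Otherwise all proper descendants of $u$ lie in $V_{j+1}$, so none of them has two children outside $V_j$. The proper descendants outside $V_j$ therefore form a single, possibly empty, path descending from $u$. The marks on this path are already known. Let $y$ be its highest marked vertex, or let $y=u$ if it has none. Every other mark on the path lies below $y$, so
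$$U(u,Z)=U(u,Z_j\cup\{y\}).$$
One of the given tests thus tells whether $u$ is marked. We then know $|Z\cap S_u|$, and hence whether $u\in V_{j+1}$. This proves the claim.

For a fixed value of $\sigma_j$, these tests have $n^{O(1)}$ lines in total, and so $n^{O(1)}$ possible joint outcomes. By induction, $\sigma_j$ takes $n^{O(j+1)}$ values on $\Omega$.

Start with the lines of the tests $(u,\emptyset)$. Given lines on whose faces $\sigma_j$ is constant, find all values of $\sigma_j$ by running Algorithm 1 at one point of each face. For each distinct value, add the lines of its $n^2$ tests. Then $\sigma_{j+1}$ is constant on the new faces. Stop at $J:=\lfloor\log k\rfloor+1$. We have used $n^{O(\log k)}$ lines, and $\sigma_J$ determines $c_\theta$ because $2^J>k$.

Finally, let $S=T$, and fix a point in a face on which $|Z|\ge k$. Then $|Z_J|\ge k$. Indeed, either $V_J=V$, or a lowest vertex outside $V_J$ has at least $2^J-1\ge k$ marked proper descendants, all in $V_J$. Each vertex of $Z_J$ was found to be marked by one of our tests, and the list of that test contains a witness for it. These witnesses are disjoint. They stay good on the whole face, since their lines are among those chosen. ∎

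### C. The main algorithm and its time complexity

For $v\in Y\subseteq V$, root $T$ at $v$ and delete the edge from each vertex of $Y\setminus\{v\}$ to its parent. Denote the resulting forest, whose set of roots is $Y$, by $S(v,Y)$.

> **Algorithm 2** (The outlier profile, with at most $q$ components per part).
> 1. For all $v\in Y\subseteq V$ with $|Y|\le q$, compute the lines of Proposition 7 for $S=S(v,Y)$.
> 2. For each such $S$ and each value of $c_\theta$, compute the list of Proposition 6 with $c=c_\theta$ and $j=k-1$. Add the line $f^S_\theta(A)=0$ for each listed crown $A$.
> 3. Form the faces of all these lines. Label a face with $v$ if, for some $Y$, the list belonging to the value of $c_\theta$ on that face contains a crown with $f^S_\theta\le0$ there.
> 4. Cut $[0,\alpha^*]$ into points and open intervals at the $\alpha$-coordinates of the zero-dimensional faces. Over each piece, return the lowest labelled face and its labels.

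**Theorem 8.** *For every weighted tree and every $q\ge1$, the half-line $[0,\infty)$ can be divided into $n^{O(q+\log k)}$ intervals, some of them single points, such that on each interval*

- *the function $\iota_k$ is affine,*
- *the set $R^q_k$ is constant, and*
- *one fixed subpartition is a minimizer.*

*All these data, and hence all sets $O^q_{k,\alpha}$, can be computed in time $n^{O(q+\log k)}s^{O(1)}$.*

*In particular, $\iota_k$ always has $n^{O(\log k)}$ breakpoints. Time $n^{O(\log k)}s^{O(1)}$ suffices to compute the sets $O^1_{k,\alpha}$ on every tree, and the sets $O_{k,\alpha}$ on every generic tree.*

*Proof.* Say that $v$ is *covered* at $\theta$ if it lies in one of $k$ disjoint good sets, each having at most $q$ components. We show that this holds exactly when, for some $Y\ni v$ with $|Y|\le q$, the forest $S=S(v,Y)$ has a crown $A$ with $f^S_\theta(A)\le0$ and with $c_\theta$-credit at least $k-1$.

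Suppose that $v$ is covered, and let $A$ be the part containing it. Root $T$ at $v$, and let $Y$ be the set of tops of the components of $A$. Then $A$ is a crown of $S(v,Y)$, and every deleted edge has exactly one end in $A$. By (1), $f^S_\theta$ and $f_\theta$ agree on $A$ and on all subsets of $V\setminus A$. The components of $T-A$ are the subtrees $S_w$ with $w\notin A$ and the parent of $w$ in $A$. Each of the other $k-1$ parts has a good component in one of these subtrees. So the credit of $A$ is at least $k-1$.

Conversely, such a crown has at most $q$ components, and it is good in $T$ by (1). Its credit provides $k-1$ disjoint connected sets outside it, which are also good in $T$. So $v$ is covered.

By Propositions 6 and 7, Step 3 therefore labels each face with exactly the vertices covered at its points. There are at most $n^q$ pairs $(v,Y)$. Each has $n^{O(\log k)}$ values of $c_\theta$, and each value gives a list of size $n^{O(\log k)}$. This yields the bounds on the number of intervals and on the time.

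The number $\iota_k(\alpha)$ is the least $N$ such that some vertex is covered at $(\alpha,N)$. The set $R^q_k(\alpha)$ consists of the vertices not covered at $(\alpha,\iota_k(\alpha))$. Over an open interval of Step 4, all vertical lines meet the same faces in the same order. The lowest labelled face is a segment, because the least $N$ is attained. Hence $\iota_k$ is affine and $R^q_k$ is constant on the interval. Proposition 7, applied with $Y=\{v\}$, supplies a fixed minimizer. The minimizers at $\alpha^*$ serve for the last interval $[\alpha^*,\infty)$.

The final assertions follow by taking $q=1$, and by taking $q=3$ together with Proposition 3. ∎

## IV. Lower bounds for the outlier profile

### A. Trees that evaluate step functions

A *gate* is a nondecreasing function $\psi:\mathbb R\to\mathbb Q$ with finitely many values and rational points of discontinuity. Its *length* is its number of values. *Expressions* in $\alpha$ are defined recursively by
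$$X=\ell(\alpha)\pm\psi_1(X_1)\pm\dots\pm\psi_r(X_r),\qquad r\ge0,$$
where $\ell$ is a rational affine function, the $\psi_i$ are gates, and the $X_i$ are expressions. Gates are counted with repetition, including those inside the $X_i$. Multiplying an expression by a nonzero rational constant changes neither the number nor the lengths of its gates. A value of $\alpha$ is *regular* if no gate is evaluated at one of its discontinuities.

**Proposition 9.** *Let $X$ have $K$ gates of total length $\Lambda$. One can construct in polynomial time a loaded tree $S$ on at most $\Lambda+1$ vertices, with constant edge weights and with loads affine in $\alpha$, such that for $\alpha\in[1,2]$,*
$$\nu(S)=\begin{cases}K+1&\text{if }X(\alpha)\ge0,\\ K&\text{if }X(\alpha)<0\text{ and }\alpha\text{ is regular.}\end{cases}$$

*Proof.* We first remove the minus signs. For a gate $\psi$, let $\psi^+$ and $\psi^-$ be the right-continuous versions of the nondecreasing functions $y\mapsto\psi(y)$ and $y\mapsto-\psi(-y)$. Define $X^+$ recursively by replacing each term $+\psi(X_i)$ with $\psi^+(X_i^+)$, and each term $-\psi(X_i)$ with $\psi^-((-X_i)^+)$. Passing to the right-continuous version can only increase a nondecreasing function, and changes it only at discontinuities. By induction,
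$$X^+\ge X\ \text{ everywhere},\qquad X^+=X\ \text{ at regular values}.\tag{2}$$

Once the edge weights are fixed, any affine functions $b_u$ can be obtained by a suitable choice of loads. So it suffices to specify $b_u$ and $\varphi_u$.

For each term $\psi(X')$ occurring in $X^+$, we build a rooted tree, together with an edge above its top vertex, that has two properties for all $\alpha\in[1,2]$:

- Algorithm 1 marks exactly one vertex for each gate of the term.
- At the top vertex, $h=\psi(X')-\min\psi$.

Let $\psi$ have values $y_1>\dots>y_m$ and discontinuities $\xi_1>\dots>\xi_{m-1}$. Choose $\xi_m$ smaller than these discontinuities and smaller than all values of $X'$ on $[1,2]$. Then $\psi(X')=y_t$, where $t$ is the least index with $X'\ge\xi_t$. Put $C:=1-\xi_m$.

Take a path $u_1,\dots,u_m$ with top $u_m$, and attach the trees of the terms of $X'$ below $u_1$. By induction, we can choose an affine $b_{u_1}$ so that $x_{u_1}=X'+C$. Set
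$$b_{u_i}:=y_{i-1}-y_i\quad(i\ge2),\qquad 2\varphi_{u_i}:=\xi_i+C+y_1-y_i\quad(i\ge1).$$
These edge weights are positive, since $\xi_i+C\ge1$.

Up to and including the first marked vertex of the path, we have
$$x_{u_i}=X'+C+y_1-y_i>0.$$
This is at least $2\varphi_{u_i}$ exactly when $X'\ge\xi_i$. So the first mark is at $u_t$, where $h$ is reset to zero. For $i>t$ we then have
$$0<x_{u_i}=y_t-y_i\le y_1-y_i<2\varphi_{u_i}.$$
There is no second mark on the path, and $h_{u_m}=y_t-y_m$, as required.

Finally, attach the trees of the outermost terms of $X^+$ to a root $r$, and choose $b_r$ so that $x_r=X^+$. Since $\varphi_r=0$, the root is marked exactly when $X^+\ge0$. Proposition 4 and (2) complete the proof. ∎

Next we turn the loaded tree into a weighted tree with potential, and add a vertex $z$ that reports the sign of $X$.

**Proposition 10.** *Let $X$ have $K\ge1$ gates of total length $\Lambda$, and let $k>K$ and $D\ge1$ be integers. There is a generic tree $T$ with positive potentials and at most $2\Lambda+4k$ vertices, together with a vertex $z$ and an affine function $\lambda$, such that the following hold.*

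*(a) If $\beta\ge2$, or if $\beta\in[1,2]$ and $X(\beta)\ge0$, then no minimizer at $\beta$ covers $z$, and $\iota_k(\beta)<\lambda(\beta)$.*

*(b) If $\beta\in[1,2)$ is regular, $D\beta$ is an integer and $X(\beta)<0$, then every minimizer at $\beta$ covers $z$, and $\iota_k(\beta)>\lambda(\beta)$.*

*The tree can be built in time polynomial in $k$ and the bit lengths of $X$ and $D$.*

*Proof.* To the tree of Proposition 9, add $k-K-1$ isolated vertices of load $0$ and $k$ isolated vertices of load $2-\alpha$. The resulting forest $H$ has $m\le\Lambda+2k-1$ vertices. In case (a) we have $\nu(H)\ge k$, and in case (b) we have $\nu(H)=k-1$.

Scale the edge weights and loads so that all coefficients are integers, and then multiply them by $3mD$. Write $f_\beta$ for the function $f$ of $H$ at $\alpha=\beta$. In case (b), every positive value of $f_\beta$ is now at least $3m$. Write the loads as $a_v=a'_v+a''_v\alpha$, and let $M$ be an integer larger than $\sum_v(|a'_v|+|a''_v|)$.

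*The tree.* Give each $v\in H$ weight 1 and potential $M+a''_v$. Join it to a new vertex, called its *sink*, by an edge of weight $M+a'_v$. Add a vertex $z$ with
$$\omega(z)=2M+m,\qquad p(z)=(M+1)\,\omega(z),$$
and join it to its own sink by an edge of weight $M\omega(z)$. Connect the components into a tree by edges of weight 1 between sinks. Give every sink weight 1 and potential $(2M+3)\omega(V)$. The tree has $2(m+1)\le2\Lambda+4k$ vertices.

Let $\beta\ge1$ and put $\mu:=M(1+\beta)$, so that $\mu\le2M\beta$. By construction,
$$\rho_\beta(A)=\mu+\frac{f_\beta(A)}{|A|}\quad(A\subseteq H),\qquad\rho_\beta(\{z\})=\mu+\beta.$$
Every set containing a sink has $\rho_\beta\ge(2M+3)\beta\ge\mu+3\beta$. Also, every $A\subseteq H$ has $f_\beta(A)\ge-M\beta$, and so
$$\rho_\beta(A\cup\{z\})=\mu+\frac{\omega(z)\beta+f_\beta(A)}{\omega(z)+|A|}\ge\mu+\frac\beta2.$$
Thus every set containing $z$ has $\rho_\beta\ge\mu+\beta/2$.

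In case (a), the $k$ good sets of $H$ give $\iota_k(\beta)\le\mu$. So no minimizer covers $z$.

In case (b), the $k-1$ good sets of $H$ together with $\{z\}$ give $\iota_k(\beta)\le\mu+2$. A $k$-subpartition avoiding $z$ has a part that either contains a sink or is a subset of $H$ with $f_\beta\ge3m$. That part has $\rho_\beta\ge\mu+3$. So every minimizer covers $z$, and consequently $\iota_k(\beta)\ge\mu+\beta/2$.

This proves (a) and (b), with $\lambda:=\mu+\beta/4$.

*Genericity.* Number the vertices $v_1,\dots,v_n$. Add $\varepsilon^i$ to $p(v_i)$ and $\varepsilon^{(n+1)i}$ to $\omega(v_i)$, where $0<\varepsilon\le1/(20M)$. All weights and potentials were positive integers, so every $\rho_\beta(A)$ changes by a factor between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$.

The two ratios that separate the minimizers from their competitors are $(\mu+\beta/2)/\mu$ in case (a) and $(\mu+3)/(\mu+2)$ in case (b). Both are at least $1+1/(6M)>(1+\varepsilon)^2$. Moreover,
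$$(1+\varepsilon)\mu<\lambda<\frac{\mu+\beta/2}{1+\varepsilon}.$$
Hence (a) and (b) remain true.

For disjoint nonempty sets $A_1,A_2,A_3$, the determinant following Definition 2 is now an integer polynomial in $\varepsilon$. If $v_i\in A_1$ and $v_j\in A_2$, its coefficient of $\varepsilon^{i+(n+1)j}$ is $\pm\varphi(\partial A_3)\ne0$. All its coefficients have absolute value at most $6W^3$, where $W$ is the sum of the unperturbed weights and potentials. For $0<\varepsilon<1/(1+6W^3)$, its lowest nonzero term exceeds the sum of the others in absolute value. One rational $\varepsilon$ of polynomial bit length therefore makes all these determinants nonzero. ∎

### B. Oscillation of the profile

Fix integers $d\ge1$ and $L\ge2$, and put $\eta:=L^d(\alpha-1)$. Using the gate $\tau(y):=\min\{L-1,\max\{0,\lfloor y\rfloor\}\}$, define the expressions
$$t_j:=\tau\Big(L^{j-d}\Big(\eta-\sum_{i<j}L^{d-i}t_i\Big)\Big),\qquad j=1,\dots,d.\tag{3}$$
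By induction, $t_j$ has $2^{j-1}$ gates, each of length $L$. Its value always lies in $\{0,\dots,L-1\}$. For $0\le\eta<L^d$, the values $t_1,\dots,t_d$ are the digits of $\lfloor\eta\rfloor$ in base $L$. If $\eta$ is not an integer, then $\alpha$ is regular for all these expressions.

**Theorem 11.** *Let $d\ge1$, $L\ge2$ and $k\ge2^d$. There are numbers $\alpha_1<\dots<\alpha_{2L^d}$ and a generic tree with positive potentials, on at most $2^{d+1}L+4k$ vertices, with the following properties.*

1. *Some vertex $z$ is covered by every minimizer at $\alpha_i$ when $i$ is odd, and by no minimizer when $i$ is even.*
2. *The function $\iota_k$ has at least $2L^d-2$ breakpoints.*

*There is also a tree at most ten times as large in which the residue of every minimizer at $\alpha_i$ contains less than 10% of the vertices for odd $i$, and more than 90% for even $i$.*

*For $2\le k\le n/8$, the first tree can be chosen with at most $n$ vertices and $L^d=n^{\Omega(\log k)}$. It can also be chosen with at most $n$ vertices and $L^d=\lfloor n/(4k)\rfloor^{\lfloor\log k\rfloor}$.*

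*Proof.* Apply Proposition 10, with $D=4L^d$, to
$$X:=\eta-\sum_{j=1}^dL^{d-j}t_j-\frac12.$$
This expression has $2^d-1$ gates of length $L$. Let the $\alpha_i$ correspond to $\eta=\frac14,\frac34,\frac54,\dots,L^d-\frac14$. These values are regular, and $X$ alternates between $-\frac14$ and $\frac14$ on them. This gives the first property.

The function $\iota_k-\lambda$ alternates in sign at the $\alpha_i$. It therefore has at least $2L^d-1$ affine pieces, which gives the second property.

Let this tree have $n_0$ vertices. Replace $z$ by a path on $9n_0$ vertices that share $\omega(z)$ and $p(z)$ equally, one of them keeping the edge at $z$. Make the edges of this path so heavy that every set containing some but not all of its vertices has $\rho_\alpha>\iota_k(2)$. For $\alpha\in[1,2]$ we have $\iota_k(\alpha)\le\iota_k(2)$, so the minimizers of the two trees correspond. The new tree has $10n_0-1$ vertices. Its residues have size at most $n_0-1$ for odd $i$, and at least $9n_0$ for even $i$.

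Finally, let $2\le k\le n/8$, so that $4k\le n/2$. Take $d=\lceil\lfloor\log k\rfloor/2\rceil$ and $L=\lfloor\sqrt n/2\rfloor\ge2$. Then $2^d\le\sqrt{2k}\le\sqrt n/2$, so $2^{d+1}L\le n/2$, and $L^d=n^{\Omega(\log k)}$. For the last assertion, take $d=\lfloor\log k\rfloor$ and $L=\lfloor n/(4k)\rfloor$. ∎

### C. Deciding whether a vertex is an outlier

The sets $O_{k,\alpha}$ increase with $\alpha$, so there are at most $n+1$ different ones. One might hope to find them without following all the oscillations of $R_k$. This leads to the following problem.

> **OUTLIER MEMBERSHIP**
>
> INSTANCE: A weighted tree with potential, an integer $k$, a rational number $\alpha\ge0$ and a vertex $z$.
>
> QUERY: Does $z$ belong to $O_{k,\alpha}$?

The *connected version* asks whether $z\in O^1_{k,\alpha}$. On generic trees, Theorem 8 solves both versions in time $n^{O(\log k)}s^{O(1)}\le s^{O(\log s)}$.

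Recall that ETH asserts that, for some $c>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{cm})$. We use three known facts.

- Deciding whether a graph on $L$ vertices has a $d$-clique is W[1]-hard with parameter $d$ [17].
- Under ETH, this cannot be decided in time $g(d)L^{o(d)}$ for any computable $g$ [18].
- Under ETH, 3-colourability of a graph on $m$ vertices cannot be decided in time $2^{o(m)}$ [19].

**Theorem 12.** *Consider either version of OUTLIER MEMBERSHIP on generic trees with positive potentials. Its complement is W[1]-hard with parameter $k$. Under ETH, it cannot be solved in time $g(k)s^{o(\log k)}$ for any computable $g$, nor in time $s^{o(\log s)}$.*

*Proof.* Let $G$ be a graph on $\{0,\dots,L-1\}$, where $L\ge2$, and let $d\ge2$. For vertices $t,t'$, put $e(Lt+t'):=0$ if they are adjacent, and $e(Lt+t'):=1$ otherwise, including when $t=t'$. Define
$$\chi_0(y):=\min\{L^2-1,\max\{0,\lfloor y+\tfrac12\rfloor\}\},\qquad\chi_1(y):=\chi_0(y)+e(\chi_0(y)).$$
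Both functions are nondecreasing, since $e$ takes only the values 0 and 1. So they are gates of length at most $L^2$, with discontinuities only at half-integers. With the $t_j$ from (3), let
$$X:=-\frac12+\sum_{1\le i<j\le d}\Big(\chi_1(Lt_i+t_j)-\chi_0(Lt_i+t_j)\Big).$$
Then $X=-\frac12$ if $t_1,\dots,t_d$ form a $d$-clique, and $X\ge\frac12$ otherwise. The number of gates is
$$\sum_{i<j}2\,(1+2^{i-1}+2^{j-1})<d^22^d.$$
Apply Proposition 10 with $k=d^22^d$ and $D=2L^d$. The construction time and the length $s$ of the resulting instance are $(2^dL)^{O(1)}$.

If $G$ has no $d$-clique, case (a) holds for every $\beta\ge1$. So $z$ belongs to both $O_{k,1}$ and $O^1_{k,1}$.

If $v_1,\dots,v_d$ is a clique, take the value $\beta\in[1,2)$ at which $\eta=\sum_jL^{d-j}v_j+\frac12$. It is regular, because $\eta$ is not an integer and the arguments of $\chi_0$ and $\chi_1$ are integers. By case (b), every minimizer at $\beta$ covers $z$, including those with connected parts. So $z$ belongs to neither $O_{k,1}$ nor $O^1_{k,1}$.

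Since $k$ depends only on $d$, this proves W[1]-hardness. Since $\log k=O(d)$, a running time of $g(k)s^{o(\log k)}$ would decide $d$-clique in time $g'(d)L^{o(d)}$.

For the last claim, divide the $m$ vertices of a 3-colouring instance into $d=\lceil\sqrt m\rceil$ groups of size at most $d$. Let the vertices of $G$ be the proper 3-colourings of single groups. Join two of them if they belong to different groups and together form a proper colouring. Then $L\le d3^d$, and the $d$-cliques of $G$ correspond to the proper 3-colourings of the instance. Our reduction gives $s=2^{O(\sqrt m)}$, so a running time of $s^{o(\log s)}$ would be $2^{o(m)}$. ∎

Theorem 8 leaves out one case, in which the parts may have many components and the weights have ties. This exception is necessary unless NP has quasi-polynomial algorithms.

**Proposition 13.** *On arbitrary weighted trees, OUTLIER MEMBERSHIP is coNP-hard.*

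*Proof.* The reduction is given in the Appendix. ∎

## Appendix: Proof of Proposition 13

We reduce from the following NP-complete problem [20].

> **PARTITION**
>
> INSTANCE: Positive integers $c_1,\dots,c_m$, with $m\ge2$ and with sum $2B$.
>
> QUERY: Is there a set $I$ of indices with $c(I)=B$?

Build a loaded forest $H$ as follows. Take a vertex $o$ and $m$ paths $o\,y_i\,w_i$, with all edges of weight $2B$. Add isolated vertices $z,u_1,\dots,u_m$. Put $P:=4mB$ and $k:=m+2$, and use the loads
$$a_o=B-2mB,\quad a_{y_i}=-c_i,\quad a_{w_i}=-P-2B,\quad a_z=mP+B,\quad a_{u_i}=0.$$
Writing $Y_I:=\{y_i:i\in I\}$, we have
$$f(\{o\}\cup Y_I)=f(\{z,w_1,\dots,w_m\}\cup Y_I)=B-c(I).\tag{4}$$
Also, $f(Y_I)>0$ for $I\ne\emptyset$. Summing the negative loads shows that a set containing $z$ and missing some $w_i$ has $f\ge P-4mB+2B>0$.

Let $M>\sum_v|a_v|$ be an integer. Give each vertex $v$ of $H$ weight 1 and potential 0, and join it to its own sink by an edge of weight $M+a_v$. Connect the components into a tree by unit edges between sinks. Give each sink weight 1 and potential $(M+1)|V|$. For $\beta\ge1$, every set containing a sink has $\rho_\beta>M$, while
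$$\rho_\beta(A)=M+f(A)/|A|\qquad(A\subseteq H).$$

The $2m\ge k$ singletons $\{w_i\}$ and $\{u_i\}$ are good. Every set with $f<0$ contains $o$ or some $w_i$, so at most $m+1<k$ such sets are pairwise disjoint. Hence $\iota_k(\beta)=M$ for all $\beta\ge1$, and the minimizers are exactly the families of $k$ disjoint good subsets of $H$.

Suppose that $c(I)=B$, and let $I'$ be the complement of $I$. By (4), the sets
$$\{o\}\cup Y_I,\qquad\{z,w_1,\dots,w_m\}\cup Y_{I'},\qquad\{u_1\},\dots,\{u_m\}$$
form a minimizer covering $z$.

Conversely, suppose that $z$ lies in a part $A_1$ of a minimizer. Then $A_1$ contains every $w_i$. Among the other $m+1$ parts, some part $A_2$ contains no $u_i$. Since $A_2$ is good, it equals $\{o\}\cup Y_I$ for some $I$ with $c(I)\ge B$. In particular, $o\notin A_1$. The set $I':=\{i:y_i\in A_1\}$ is disjoint from $I$, and (4) gives $c(I')\ge B$. Hence $c(I)=B$.

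Thus $z\notin O_{k,1}$ exactly when the PARTITION instance has a solution. ∎
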